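# The sharp bound on FIFO anomaly is ⌊M/(M − m + 1)⌋

Claude

*Autonomous unpublished manuscript*

**Abstract.** The page replacement algorithm FIFO can make more page faults with $M$ frames than with $m<M$ frames. Fornai and Iványi [2] showed that the ratio of the two fault counts is unbounded, using memories that differ by one frame. We prove that for every $m<M$ the supremum of this ratio is exactly $\lfloor M/(M-m+1)\rfloor$, provided that at least $M+1$ pages are available. If the number of pages is not restricted, then for fixed $m$ a single sequence of reference strings approaches this value for all $M>m$ at once. More generally, each of these limiting ratios can be prescribed independently between 1 and its supremum. We also determine all strict orders in which FIFO can rank the memory sizes $1,\dots,N$ by their numbers of faults.

## 1 Introduction

We work with demand paging in the model of [2]. A *reference string* is a finite sequence of pages. The *state* of a FIFO memory with $k$ frames, called *memory $k$* for short, is the list of the pages it holds, oldest first. A reference to a page on the list is a *hit* and changes nothing. Any other reference is a *fault*: the page is appended to the list, and if the list now has $k+1$ entries, the first one is evicted. Thus the state lists the pages loaded by the last $k$ faults.

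Let $f(R,k)$ be the number of faults of memory $k$ on the string $R$, starting from the empty state. For $m<M$ and nonempty $R$, the quotient $f(R,M)/f(R,m)$ is the **anomaly ratio**, and an **anomaly** occurs if it exceeds 1. For integers $1\le m<M$ put

$$\rho(m,M)=\left\lfloor \frac{M}{M-m+1}\right\rfloor=1+\left\lfloor \frac{m-1}{M-m+1}\right\rfloor .$$

Note that $\rho(m,M)\le m$, and that $\rho(m,M)=1$ if and only if $M\ge 2m-1$.

To treat many memory sizes together, let $I$ be a set of positive integers. A function $\varphi:I\to[0,\infty)$ is **attainable** if there are reference strings $R_1,R_2,\dots$, with no restriction on their numbers of pages, such that

$$\lim_{K\to\infty} f(R_K,k)/K=\varphi(k)\qquad\text{for every } k\in I.$$

Throughout, $O(1)$ denotes a term bounded independently of $K$.

The anomaly was analysed by Belady, Nelson and Shedler [1]. Sleator and Tarjan [6] compared FIFO with the optimal offline algorithm in a smaller memory, and Reineke and Grund [4] compared replacement policies with one another. Reineke and Salinger [5] showed that one changed reference can have a lasting effect on the fault rate of FIFO. Our strings, like those of [2], rely on this long memory of FIFO. Recent measurements of anomalies across many cache sizes, for several policies, are reported in [7].

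Section 2 recalls the known bounds and Section 3 gives an example. The Main Theorem is proved in Section 4. Section 5 applies the same tools to the whole function $k\mapsto f(R,k)$.

## 2 Earlier results

We quote the results of Belady, Nelson and Shedler as they are presented in [2].

**Theorem 1** [1] *Let $m<M$ and let at least $M+1$ pages be available. An anomaly is possible exactly when $M<2m-1$. For such $m$ and $M$ there are strings with anomaly ratio arbitrarily close to 2.*

Their conjecture that the ratio never exceeds 2 was refuted by Fornai and Iványi.

**Theorem 2** [2] *Let $n\ge5$ be odd, $M=n-1$ and $m=n-2$. Then strings over $n$ pages give anomaly ratios arbitrarily close to $(n-1)/2$.*

Fornai and Iványi suggested that this value is the best possible for odd $n$. They also announced, without proof, a construction with ratio close to $(n-2)/2$ for even $n$.

The best general upper bound known to us comes from competitive analysis.

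**Theorem 3** [6] *Let $m\le M$. Up to an additive term depending only on the memory sizes, FIFO with $M$ frames makes at most $M/(M-m+1)$ times as many faults as the optimal offline algorithm with $m$ frames.*

The same bound therefore holds against FIFO with $m$ frames. Apart from the additive term, it already shows that Theorem 2 is best possible. For general $m$ and $M$ it leaves the problem open, because the strings that show its sharpness in [6] let the small memory choose its evictions freely.

## 3 An example

Let $m=9$ and $M=11$. The results above place the limiting anomaly ratio between $2$ and $11/3$.

Take the pages $0,1,\dots,11$ and the string $V=(0,1,\dots,11)^3$. Started in the state $(1,2,\dots,11)$, the large memory faults on all 36 references and returns to this state. Start the small memory in the state

$$(9,2,5,8,11,1,4,7,10).$$

It faults on $0,3,6,9$ in the first round, on $2,5,8,11$ in the second and on $1,4,7,10$ in the third. After these 12 faults it is also back in its initial state.

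Lemma 7 below provides a string $U$ that produces both states from empty memories. Hence the anomaly ratio of $UV^K$ tends to $3=\rho(9,11)$. By Lemma 4, no string has a larger ratio.

## 4 The exact anomaly ratio

The upper bound uses the counting step behind Theorem 3. We apply it to each page separately, and this gives the integer part.

**Lemma 4** *If $m<M$, then $f(R,M)\le\rho(m,M)\,f(R,m)$ for every string $R$.*

**Proof.** A *stay* of a page $x$ is a time interval that begins with a reference loading $x$ into the small memory. It ends just before the reference that evicts $x$ from the small memory, or at the end of $R$. There are $f(R,m)$ stays in all, and each reference to $x$ lies in exactly one stay of $x$. After its first reference, a stay contains at most $m-1$ faults of the small memory.

Suppose that the large memory faults on $x$ at times $t_1<\dots<t_j$ within one stay of $x$. Strictly between $t_i$ and $t_{i+1}$ it evicts $x$, so it loads $M$ distinct pages other than $x$. Just after time $t_i$ the small memory holds $x$, hence at most $m-1$ of these pages. It therefore faults at least $M-m+1$ times strictly between $t_i$ and $t_{i+1}$.

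It follows that $(j-1)(M-m+1)\le m-1$, that is, $j\le\rho(m,M)$. Summing over all stays proves the lemma. □

For the lower bound we follow the plan of [2]: a prefix prepares the memories, and a long regular string keeps them in favourable states. In [2] the faults of the small memory form an arithmetic progression whose difference is coprime to the number of pages. The following rule needs no coprimality.

Fix integers $n\ge2$ and $r\ge1$, and let $C_n=(0,1,\dots,n-1)$. Repeat $C_n$ infinitely in both directions. We call the copies *rounds*, number them by the integers, and write $(x,p)$ for the reference to page $p$ in round $x$. This reference is **marked** if $r$ divides $x+p$. Among any $rn$ consecutive references, each page is marked exactly once.

At a moment between two references, list the $n$ pages in the order of their next marked references. For $k<n$, the last $k$ entries of this list form the **standard state** of memory $k$ at that moment.

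**Lemma 5** *Let $1\le k<n$ and $r(n-k)\le n-1$. If memory $k$ is in the standard state at some moment, then it is in the standard state at every later moment, and it faults exactly on the marked references.*

**Proof.** Let $(x,p)$ be the next reference.

If it is marked, then $p$ is first on the list and is not in the memory, so a fault occurs. The next marked reference to $p$ comes after those to all other pages, so $p$ moves to the end of the list. The last $k$ entries change exactly as the FIFO state does.

If it is unmarked, the list does not change, and we must show that it is a hit. The $n-1$ references following $(x,p)$ are

$$(x,p+1),\dots,(x,n-1),\ (x+1,0),\dots,(x+1,p-1).$$

They refer to distinct pages other than $p$. Their coordinate sums are the $n-1$ consecutive integers $x+1,\dots,x+n-1$ in some order, so at least $\lfloor (n-1)/r\rfloor\ge n-k$ of them are marked. Hence at least $n-k$ pages precede $p$ on the list, and $p$ is in the memory. □

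We turn to the prefix. The next statement is known. It is essentially the connectivity property behind universal cycles for $k$-permutations [3], and a version of it is stated as Lemma 6 of [2]. We include a short proof.

**Lemma 6** *Let $B$ be a set of $k+2$ pages. By references to $B$, memory $k$ can be taken from any state consisting of $k$ pages of $B$ to any other such state.*

**Proof.** Represent a state by an arrangement $(x_1,\dots,x_k,u,v)$ of $B$, where $u$ and $v$ are the missing pages. Exchanging the last two positions does not change the state. A reference to $u$ gives $(x_2,\dots,x_k,u,x_1,v)$, so it rotates the first $k+1$ positions.

Conjugating the exchange by powers of the rotation gives all transpositions $(j,\,k+2)$. So the two operations generate the symmetric group on the positions. The group is finite, so inverses are not needed. □

The key to the simultaneous results is that memories of all sizes can be prepared by one string. If their contents are nested, the orders of their pages can be chosen independently.

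**Lemma 7** *Let $B_1\subset B_2\subset\dots\subset B_{N+1}$ be sets of pages with $|B_k|=k$. For $k\le N$ let $q_k$ be an arbitrary ordering of $B_k$. Then there is a string $U$ over $B_{N+1}$ that takes memory $k$ from the empty state to $q_k$ for every $k\le N$.*

**Proof.** We use the following observation. Suppose that a full memory starts in state $q$, and that all references are to the pages of $q$ and one further page $z$. Then the current state, followed by the one missing page, is always a rotation of $(q,z)$, and each fault advances the rotation by one step. So we can *restore* $q$ by repeatedly referring to the missing page until the missing page is $z$. The restoration makes no reference to $z$.

Begin $U$ with the string $q_N$, which sets memory $N$. Suppose that $1\le k<N$ and that memories $k+1,\dots,N$ are in their required states. Extend the string in three steps.

1. Cause $k$ faults of memory $k$ by references to $B_{k+2}$, after which all its pages belong to $B_{k+2}$. Then take it to $q_k$ by Lemma 6, still using only $B_{k+2}$.
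2. Since it was in state $q_{k+1}$, memory $k+1$ has seen only pages of $B_{k+2}$. Restore it to $q_{k+1}$. This uses only pages of $B_{k+1}$.
3. Since the end of step 1, memory $k$ has seen only pages of $B_{k+1}$. Restore it to $q_k$. These references are hits for memory $k+1$.

Memories $k+2,\dots,N$ contain $B_{k+2}$, so they are unchanged throughout. Now memories $k,\dots,N$ are in their required states, and downward induction on $k$ completes the proof. □

**Lemma 8** *A finite linear combination, with nonnegative coefficients, of attainable functions on $I$ is attainable.*

**Proof.** Replacing $R_K$ by $R_{\lceil\lambda K\rceil}$ multiplies the limit by $\lambda>0$, and empty strings give the zero function. If $R$ and $R'$ have no page in common, then the pages left by $R$ behave like empty frames during $R'$. Hence $f(RR',k)=f(R,k)+f(R',k)$, and sums are obtained by renaming pages and concatenating. □

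Lemma 5 needs a different cycle length for each size of the large memory. We next replace all these cyclic strings by a single string.

**Lemma 9** *Let $m\ge1$. For each $M>m$ let $r_M$ be an integer with $1\le r_M\le\rho(m,M)$, and put $r_m=1$. Then $k\mapsto r_k$ is attainable on $\{m,m+1,\dots\}$.*

**Proof.** We use the integers as pages and put

$$W_i=\{i-m+1,\dots,i\},\qquad Z_i=(i-m+1,\dots,i)^m.$$

Started in the state $(1-m,\dots,0)$, memory $m$ faults exactly once in each of the blocks $Z_1,Z_2,\dots$. Fix $M>m$. We first find a state from which memory $M$ makes $r_MK+O(1)$ faults on $Z_1\cdots Z_K$.

*Renaming the cyclic string.* Take $n=M+1$ and $r=r_M$. Since $r(n-m)\le n-1$, Lemma 5 shows that the standard states form a two-way infinite run of memory $m$. Number its faults consecutively by the integers. Let *phase* $i$ consist of fault $i$ and the references after it that precede fault $i+1$. Any $n$ consecutive phases contain $rn$ references.

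Give the page loaded by fault $i$ the new name $i$ for the duration of that stay. Phase $i$ then becomes a string over $W_i$. Different pages never receive the same name, so any $M+1$ consecutive references are still distinct. In particular, a phase has at most $m$ references.

Let $s_i$ be the list of the last $M$ renamed references at the end of phase $i$. Started in $s_{i-1}$, memory $M$ faults on every reference of the renamed phase $i$ and ends in $s_i$.

The state $s_i$ contains $W_i$. Indeed, before renaming, the last $M$ references cover all pages except the one referenced next. That next reference is a fault of memory $m$. So every page held by memory $m$ occurs among the last $M$ references, and this occurrence, being its latest, belongs to its current stay.

*Replacing phase $i$ by $Z_i$.* The state $s_{i-1}$ contains $W_{i-1}$, so it lacks at most one page of $W_i$. As long as the references are confined to $W_i$, the next fault can only be on the missing page of $W_i$, and afterwards again at most one page of $W_i$ is missing. Thus the sequence of faults is forced, and it ends when all of $W_i$ is present.

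Phase $i$ completes this sequence, because $s_i$ contains $W_i$. So the sequence has at most $m$ faults. The block $Z_i$ completes it too, because each of its $m$ passes causes a fault if a page of $W_i$ is still missing. Therefore $Z_i$ also takes $s_{i-1}$ to $s_i$, with as many faults as phase $i$ has references. Started in $s_0$, memory $M$ thus makes $r_MK+O(1)$ faults on $Z_1\cdots Z_K$.

*Preparing all memories.* The state $s_0$ consists of $W_0$ and $M-m$ pages with names at most $-m$. The latter never occur in $Z_1,Z_2,\dots$, so we may replace them by $1-M,\dots,-m$ without changing the faults. This gives an ordering $q_M$ of $\{1-M,\dots,0\}$.

Construct $q_M$ in this way for each $M$ with $m<M\le 2m$, and put $q_k=(1-k,\dots,0)$ for $k\le m$. The contents of these states are nested, so Lemma 7 gives a string $U$ producing all of them. Then $R_K=UZ_1\cdots Z_K$ satisfies

$$f(R_K,k)=r_kK+O(1)\qquad(m\le k\le 2m).$$

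For $k>2m$ we have $r_k=\rho(m,k)=1$. As $R_K$ contains at least $K$ distinct pages, Lemma 4 gives $K\le f(R_K,k)\le f(R_K,m)=K+O(1)$. □

**Main Theorem** *Let $m$ be a positive integer.*

*a) For every $M>m$ and every set of at least $M+1$ pages,*

$$\sup_R\frac{f(R,M)}{f(R,m)}=\left\lfloor\frac{M}{M-m+1}\right\rfloor,$$

*where $R$ ranges over the nonempty strings of these pages.*

*b) Let a real number $c_M\ge1$ be given for each $M>m$. There are reference strings $R_1,R_2,\dots$, with no restriction on their numbers of pages, such that*

$$\lim_{K\to\infty}\frac{f(R_K,M)}{f(R_K,m)}=c_M\qquad\text{for all }M>m$$

*if and only if $c_M\le\lfloor M/(M-m+1)\rfloor$ for all $M>m$.*

**Proof.** Lemma 4 gives the upper bound in a) and the necessity in b).

For the lower bound in a), take $n=M+1$ and $r=\rho(m,M)$, so that $r(n-m)\le n-1$. Let $q_m$ be the standard state of memory $m$ just before the reference $(0,0)$. This reference is marked, so $q_m$ does not contain page 0. Its pages therefore belong to $q_M=(1,\dots,M)$. Extend the two contents to a chain ending in $\{0,\dots,M\}$ and order the other sets arbitrarily. Lemma 7 gives a string $U$ over $\{0,\dots,M\}$ that produces both $q_m$ and $q_M$.

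After $U$, each copy of $V=C_n^{\,r}$ causes $rn$ faults in memory $M$ and, by Lemma 5, exactly $n$ faults in memory $m$. So the anomaly ratio of $UV^K$ tends to $r$.

For the sufficiency in b), put $c_m=1$. Only finitely many $M$ have $\rho(m,M)>1$. Hence $k\mapsto c_k$ is a convex combination of finitely many functions $k\mapsto r_k$ with $r_m=1$ and $r_M\in\{1,\rho(m,M)\}$. It is attainable by Lemmas 8 and 9. □

**Corollary 10** *For $n\ge5$ pages, the supremum of the anomaly ratio over all strings and all $m<M$ is $\lfloor (n-1)/2\rfloor$.*

**Proof.** If $M\ge n$, the large memory faults only on first references, so there is no anomaly. If $M\le n-1$, then $\rho(m,M)\le\lfloor (n-1)/2\rfloor$, with equality for $m=n-2$ and $M=n-1$. □

## 5 The whole fault curve

Part b) of the Main Theorem fixes the small memory. The ratios are also independent when the large memory is fixed.

**Theorem 11** *Let $M\ge1$. Suppose that $1/\rho(k,M)\le\varphi(k)\le1$ for $k<M$, that $\varphi(M)=1$, and that $\varphi(k)=0$ for $k>M$. Then $\varphi$ is attainable on the positive integers.*

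**Proof.** By Lemma 8 we may assume that $\varphi(k)=1/r_k$ for $k\le M$, where $r_k\in\{1,\rho(k,M)\}$ for $k<M$ and $r_M=1$. For memory $k$, marks and standard states are always taken with $r=r_k$. The condition $r_k(n-k)\le n-1$ of Lemma 5 holds for $n=M+1$. It then holds for all $n$ with $k<n\le M+1$, because $r_k(n-k)-(n-1)$ is nondecreasing in $n$.

We want all memories $k\le M$ to be in standard states on the cycle of $M+1$ pages at the same moment. These states need not be nested, so we lengthen the cycle one page at a time. Let $L$ be a common multiple of $r_1,\dots,r_M$. For $2\le n\le M+1$, let $T_n$ be the page $n-1$ followed by $C_n^{\,L-1}$. We regard $T_n$ as the part of the $n$-page cyclic string from the reference $(1-n,\,n-1)$ to the end of round $L-n$.

Let $q_k$ be the standard state of memory $k$ at the start of $T_{k+1}$. The reference $(-k,k)$ is marked, so $q_k$ is an ordering of $\{0,\dots,k-1\}$. By Lemma 7, some string $U$ over $\{0,\dots,M\}$ produces all of $q_1,\dots,q_M$.

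We claim that on $UT_2\cdots T_{M+1}$, memory $k$ is in the standard state at the start of $T_n$ for every $n$ with $k<n\le M+1$. For $n=k+1$ this holds because $T_2,\dots,T_k$ use only pages of $q_k$.

Suppose that it holds for some $n\le M$. By Lemma 5, memory $k$ finishes $T_n$ in the standard state for the end of round $L-n$. Since $r_k$ divides $L$, this is also the standard state for the end of round $-n$. On the other hand, $T_{n+1}$ starts with the marked reference $(-n,n)$. The list of $n+1$ pages at that moment consists of page $n$, followed by the list of $n$ pages for the end of round $-n$. The two lists have the same last $k$ entries, which proves the claim.

Now let $R_K=UT_2\cdots T_{M+1}C_{M+1}^{\lfloor K/(M+1)\rfloor}$. By Lemma 5, $f(R_K,k)=K/r_k+O(1)$ for $k\le M$. For $k>M$ we have $f(R_K,k)\le M+1$. □

Strings with ratio near 2 for one pair of memories go back to [1]. With Lemma 7 we can choose the whole set of sizes at which the doubling occurs.

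**Lemma 12** *Let $D\subseteq\{1,\dots,N\}$. Suppose that $m\in D$ whenever $M\in D$, $m<M$ and $M\ge2m-1$. Then the function equal to 2 on $D$ and to 1 elsewhere is attainable on $\{1,\dots,N\}$.*

**Proof.** If $D$ is empty, use $K$ distinct pages. Otherwise $1\in D$. Let $m\ge2$ be the least positive integer outside $D$. Then every $k\notin D$ satisfies $k\ge m$, and every $k\in D$ satisfies $k\le2m-2$. Consider the string

$$(m,\,1,\,m+1,\,2,\,\dots,\,m+K-1,\,K),$$

in which step $2i-1$ refers to page $m+i-1$ and step $2i$ to page $i$. Choose the initial states

$$q_k=\begin{cases}(m-k,\dots,m-1), & k\notin D,\\ (1,\dots,k), & k\in D,\ k<m,\\ (1,\dots,m-1,\,m-k,\dots,0), & k\in D,\ k>m.\end{cases}$$

Their contents are nested, so by Lemma 7 one prefix produces them all.

Every odd step refers to a new page and is a fault. If $k\notin D$, then by induction memory $k$ holds, before step $2i$, the $k\ge m$ consecutive pages ending with $m+i-1$. These include $i$, so every even step is a hit.

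If $k\in D$, we show by induction that step $2i$ is a fault as well. For $i<m$, page $i$ is either absent from $q_k$ or in position $i$, and in the latter case it is evicted at step $i<2i$. For $i\ge m$, page $i$ was loaded at step $2(i-m)+1$, and $2m-2\ge k$ faults have occurred since then. □

By Lemma 4, every attainable function on $\{1,\dots,N\}$ satisfies

$$\varphi(M)\le\rho(m,M)\,\varphi(m)\qquad(1\le m<M\le N).\tag{1}$$

The next theorem gives two partial converses.

**Theorem 13** *Let $\varphi:\{1,\dots,N\}\to[0,\infty)$ satisfy (1).*

*a) If all values of $\varphi$ lie in $[1,2]$, then $\varphi$ is attainable.*

*b) In general, there is an attainable $\psi$ with $\varphi(k)\le\psi(k)\le(1+\ln k)\,\varphi(k)$ for all $k\le N$.*

**Proof.** a) For $1\le y\le2$, the set $D_y=\{k:\varphi(k)>y\}$ satisfies the hypothesis of Lemma 12, by (1). Let $g_y$ be the attainable function that the lemma assigns to $D_y$. Then $\varphi=\int_1^2g_y\,dy$. Only finitely many different functions $g_y$ occur, so Lemma 8 applies.

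b) For $0<y\le\max\varphi$, let $M_y$ be the largest $M$ with $\varphi(M)\ge y$, and put

$$h_y(k)=\begin{cases}1, & \varphi(k)\ge y,\\ 1/\rho(k,M_y), & \varphi(k)<y\text{ and }k<M_y,\\ 0, & k>M_y.\end{cases}$$

Each $h_y$ is attainable by Theorem 11. Only finitely many different functions occur, so $\psi=\int_0^{\max\varphi}h_y\,dy$ is attainable by Lemma 8.

The levels $y\le\varphi(k)$ contribute exactly $\varphi(k)$ to $\psi(k)$. If $y>\varphi(k)$ and $h_y(k)\ne0$, then (1) gives

$$y\le\varphi(M_y)\le\rho(k,M_y)\,\varphi(k)\le k\,\varphi(k).$$

Hence $h_y(k)\le\varphi(k)/y$ and $y\le k\varphi(k)$. These levels contribute nothing if $\varphi(k)=0$, and otherwise at most

$$\int_{\varphi(k)}^{k\varphi(k)}\frac{\varphi(k)}{y}\,dy=\varphi(k)\ln k.\qquad □$$

**Corollary 14** *Let $k_1,\dots,k_N$ be a permutation of $1,\dots,N$. There is a reference string $R$ with*

$$f(R,k_1)>f(R,k_2)>\dots>f(R,k_N)$$

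*if and only if $m$ precedes $M$ in the permutation whenever $m<M$ and $M\ge2m-1$.*

**Proof.** The condition is necessary by Lemma 4. Suppose that it holds, and put $\varphi(k_i)=2-i/N$. Inequality (1) holds for the pairs with $\rho(m,M)=1$ by the condition, and for the other pairs because all values lie in $[1,2]$. By Theorem 13 a), $\varphi$ is attainable, and we can take $R=R_K$ for large $K$. □

## 6 Summary

With at least $M+1$ pages, the supremum of the FIFO anomaly ratio for memory sizes $m<M$ is the integer $\lfloor M/(M-m+1)\rfloor$. It is approached by a fixed prefix followed by a cyclic string. In particular, the values given by Fornai and Iványi for odd and for even numbers of pages are both optimal. The factor $M/(M-m+1)$ of Theorem 3 is sharp between two FIFO memories exactly when it is an integer.

When the number of pages is unrestricted, the worst cases for different pairs can occur together if the pairs share their small memory, or if they share their large memory. The only restriction on the strict ranking of memory sizes by faults is the one in Theorem 1.

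We have not determined the set of all attainable functions exactly. The inequalities (1) describe it exactly for functions with values in $[1,2]$, and within a factor $1+\ln k$ at size $k$ in general.
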